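# Lattice-free sets, multi-branch split cuts, and the limits of approximating the number of branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dash, Dobbs, Günlük, Nowicki and Świrszcz proved that each facet of a rational mixed-integer set with $n$ integer variables is a $t$-branch split cut for some $t=2^{O(n\log n)}$. We ask how close one can come to the least number $\tau$ of branches that a *given* facet needs. We prove that approximating $\tau$ within a factor $cn/\log^2 n$ is NEXP-hard, for an absolute constant $c>0$. In the negative instances, no finite number of rounds of cuts with the larger number of branches yields the facet. We also show that, for any rational instance of length $L$, a disjunction within a factor $O(n\log(2n\tau))$ of optimal can be found in time $2^{\mathrm{poly}(n)}\mathrm{poly}(L)$. Unless EXP = NEXP, no exponential-time algorithm lowers the exponent of $n$ in this ratio, even at the price of any fixed power of $\log\tau$.

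## 1. Outline

Li and Richard (2008) introduced $t$-branch split cuts. Dash, Dobbs, Günlük, Nowicki and Świrszcz (2014), henceforth DDGNS, derived every facet from one such disjunction, with $t$ depending only on $n$. They also constructed facets that need at least $3\cdot2^{n-2}$ branches. Both bounds concern the worst case. Their construction gives no guarantee relative to the number $\tau$ of branches that the facet at hand requires.

We determine how far their theorem can be improved in this direction.

- Part I finds a disjunction with $O(n\tau\log(2n\tau))$ branches. The running time has the same form as that of Lenstra's algorithm, and the polyhedron may be unbounded.
- Part II shows that a ratio of $cn/\log^2n$ is NEXP-hard, even on instances with $\log\tau\le n^\varepsilon$. On these instances the two bounds differ by a factor $O(n^{\varepsilon}\log^2 n)$.

We do not know whether the factor $\log\tau$ is needed. In terms of $n$ alone, our bounds on the ratio are $\Omega(n/\log^2n)$ and $O(n^2\log n)$.

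**Earlier work.** Caprara and Letchford (2003) and Mahajan and Ralphs (2010) proved NP-hardness of separating a split cut and of selecting a single split. Bhardwaj and Narayanan (2026) separate over the split closure in polynomial time when the total dimension is fixed. Basu, Chen, Conforti and Jiang (2021) use split covering numbers to study certificates. Gläser and Pfetsch (2024) prove inapproximability for branching trees on variable disjunctions. Dash and Günlük (2013) gave facets of infinite $(n-1)$-branch rank.

For an explicit finite set system of VC-dimension $O(n)$, ratios like ours follow from Brönnimann and Goodrich (1995), whose reweighting idea we use. The difficulty in Part I is that both the points and the split sets are infinite in number, and a cover may not miss even one point.

## 2. Introduction

Consider
$$P=\{(x,y)\in\mathbb Z^n\times\mathbb R^l: Ax+Gy\ge b\},$$
with relaxation $P^{LP}$, and an inequality that is valid for $P$ but not for $P^{LP}$. All data are rational, of total encoding length $L$. Let $V\subseteq\mathbb R^n$ be the projection of the set of points of $P^{LP}$ that violate the inequality.

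For $(\pi,\gamma)\in\mathbb Z^{n}\times\mathbb Z$, the **split set** $S(\pi,\gamma)$ is $\{x:\gamma<\pi^Tx<\gamma+1\}$. The inequality is a **$t$-branch split cut** exactly when $t$ split sets cover $V$. We write $\tau$ for the least such $t$. The argument of DDGNS applies to every rational valid inequality and gives
$$\tau\le\prod_{k=1}^n\bigl(2+\lceil f(k)\rceil\bigr)=2^{O(n\log 2n)},\tag{1}$$
where $f$ is the flatness function.

Given a convex set and $t$ split sets, delete the points whose $x$-part lies in one of the split sets, and take the convex hull. The **$t$-branch closure** is the intersection of these hulls over all choices of the split sets. An inequality has **infinite $t$-branch rank** if it is valid for no iterated closure of $P^{LP}$. This implies $\tau>t$.

We write $\log$ for the logarithm to base 2.

# Part I. A nearly optimal disjunction

## 3. Cells and pieces

Fix an integer $t\ge2$ and put $K=2^{n+7}n^2t^3$. Let $\mathcal H$ be a finite set of hyperplanes. A **cell** is a nonempty intersection $F$ of $V$ with a relatively open face of the arrangement $\mathcal H$. There are at most $(2|\mathcal H|+1)^n$ cells.

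A cell $F$ is the projection of the solution set of a system of strict and weak linear inequalities. Making them all weak gives a polyhedron $\bar F$. For $x\in F$ and $x'\in\bar F$, the half-open segment $[x,x')$ lies in $F$. Let $\Lambda$ be the linear hull of the recession cone of $\bar F$.

**Lemma 1.** *There are $a_0,\dots,a_m\in\bar F$, with $m\le n$, such that*
$$F\subseteq a_0+\sum_{i=1}^m[-2^n,2^n]\,(a_i-a_0)+\Lambda.\tag{2}$$

**Proof.** Take any $a_0\in\bar F$. Suppose $\bar F\not\subseteq\mathrm{aff}(a_0,\dots,a_{i-1})+\Lambda$. Choose an affine function $g_i$ that vanishes on this affine space but not on all of $\bar F$. It is constant along recession directions, so $|g_i|$ has a maximizer $a_i$ on $\bar F$. The process stops after $m\le n$ steps.

Write $x\in F$ as $a_0+\sum_j c_j(a_j-a_0)$ modulo $\Lambda$. Then $g_i(x)=\sum_{j\ge i}c_jg_i(a_j)$. Hence $|c_i|\le1+\sum_{j>i}|c_j|$, and so $|c_i|\le2^{m-i}$. ∎

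Divide each interval in (2) into $K$ equal parts. This divides the right-hand side into $K^m$ boxes, each invariant under $\Lambda$. A **piece** is a cell $F$ together with one of its boxes $B$ that meets $F$. An integral pair $(\pi,\gamma)$ **serves** the piece if

1. $\gamma-1\le\pi^Tx\le\gamma+2$ for all $x\in B$, and
2. $\pi^Tx$ is not an integer constant on $F$.

## 4. Serving all pieces with translated split sets

The split sets of an optimal cover may be much thinner than the boxes. The next lemma shows that their translates nevertheless serve all pieces fractionally, with only a constant loss.

**Lemma 2.** *If $t\ge\tau$, there are nonnegative weights on integral pairs, of total at most $7t$, such that each piece is served by pairs of total weight at least $1$.*

**Proof.** Let $S_j=S(\pi_j,\gamma_j)$, $j=1,\dots,t$, cover $V$. For each $j$, give the pair $(\pi_j,\gamma_j+i)$ the weight
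$$1\quad\text{if }|i|\le1,\qquad\qquad \frac{2}{|i|\ln t}\quad\text{if }2\le|i|\le t.$$
The total for each $j$ is at most $3+4=7$. Fix a piece $(F,B)$ and a point $x\in F\cap B$.

*Choosing a segment.* We first find $x'\in\bar F$ such that, for every $j$,
$$|\pi_j^T(x'-x)|\le16t^2\quad\Longrightarrow\quad \pi_j \text{ has width at most 1 on } B.\tag{3}$$
Put $x'=a_0+\sum_i c_i(a_i-a_0)+g$. Here the $c_i$ are independent and uniform in $[0,1/n]$, and $g$ is a recession direction to be chosen.

Suppose $\pi_j\perp\Lambda$. If $|\pi_j^T(a_i-a_0)|\le64nt^3$ for all $i$, then the width of $\pi_j$ on $B$ is at most $n(2^{n+1}/K)\,64nt^3=1$. Otherwise the premise of (3) has probability at most $32t^2n/(64nt^3)=1/(2t)$, regardless of $g$. We can therefore fix the $c_i$ so that (3) holds whenever $\pi_j\perp\Lambda$.

Since the recession cone spans $\Lambda$, it contains a vector $g$ with $\pi_j^Tg\ne0$ for all remaining $j$. Scaling $g$ makes their premises false.

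*Counting along the segment.* Let
$$I_j=\{\theta\in[1/(8t),1):x+\theta(x'-x)\in S_j\}.$$
These sets cover $[1/(8t),1)$. From now on consider only those $j$ with $I_j\neq\emptyset$. For them, $\pi_j$ takes a noninteger value on $F$, so condition 2 holds.

Let $\Delta_j$ be the distance from $\pi_j^Tx$ to $[\gamma_j,\gamma_j+1]$. There is an integer $i_j$ with $|i_j|=\lceil\Delta_j\rceil$ and $\gamma_j+i_j\le\pi_j^Tx\le\gamma_j+i_j+1$. For $\theta\in I_j$,
$$\Delta_j\le\theta\,|\pi_j^T(x'-x)|\le\Delta_j+1.\tag{4}$$
If $|i_j|\le t$, then (4) gives $|\pi_j^T(x'-x)|\le8t(t+1)\le16t^2$. By (3), the pair $(\pi_j,\gamma_j+i_j)$ then serves the piece.

We are done if some $|i_j|\le1$. Otherwise, (4) gives
$$2+\ln t\le\ln(8t)\le\sum_j\int_{I_j}\frac{d\theta}{\theta}\le\sum_j\ln\Bigl(1+\frac1{\Delta_j}\Bigr)\le\sum_j\frac2{|i_j|}.$$
The terms with $|i_j|>t$ contribute at most 2. The others contribute at least $\ln t$, so their pairs have total weight at least 1. ∎

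## 5. Combining $2n$ rounds

**Theorem 3.** *A deterministic algorithm, given a rational mixed-integer set and a rational inequality valid for it but not for its relaxation, finds $O(n\tau\log(2n\tau))$ split sets that cover $V$. Its running time is $2^{\mathrm{poly}(n)}\mathrm{poly}(L)$.*

**Proof.** Suppose first that $t\ge\tau$. Put $D=\lceil c_0n(n+\ln t)\rceil$, where the absolute constant $c_0$ is large enough that
$$\bigl(K(448ntD+1)\bigr)^n\le e^D.$$
Start with $\mathcal H=\emptyset$ and perform the following round $2n$ times.

1. Compute the pieces and give each a score of 1.
2. Repeat $28tD$ times: select a pair that maximizes the total score of the pieces it serves, and halve those scores.
3. For each selected pair, record $S(\pi,\gamma-1)$, $S(\pi,\gamma)$ and $S(\pi,\gamma+1)$. Add their four boundary hyperplanes to $\mathcal H$.

Selections and records are counted with multiplicity. Throughout, $|\mathcal H|\le224ntD$, so there are at most $e^D$ pieces.

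By Lemma 2 and averaging, each selection multiplies the total score by at most $1-1/(14t)$. At the end of a round the total is at most $e^{-D}$. Thus every piece has been served at least $D$ times.

Fix $x\in V$. In a given round, take a piece $(F,B)$ with $x\in F\cap B$. For each selected pair that serves it, $x$ lies either in one of the three recorded split sets or on one of the four hyperplanes. By condition 2, none of these hyperplanes contains $F$. So in the second case the dimension of the cell of $x$ drops, and this can happen in at most $n$ rounds.

Consequently $x$ lies in at least $nD$ of the $168ntD$ recorded split sets. Each final cell lies inside or outside each recorded set. By averaging, some recorded set contains at least a fraction $1/(168t)$ of any given collection of final cells. Greedy selection therefore covers $V$ with at most
$$1+168\,t\,n\ln(448ntD+1)=O(nt\log(nt))$$
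split sets.

As $\tau$ is unknown, try $t=2,4,8,\dots$. Abandon a trial if a round ends with some piece served fewer than $D$ times. Any completed trial yields a cover of the size just computed, and some trial with $t\le2\tau$ is completed. The running time is verified next. ∎

## 6. How fast is this algorithm?

By (1), the numbers of cells, pieces and selections are $2^{\mathrm{poly}(n)}$. The cells, the spaces $\Lambda$, the points $a_i$ and the pieces are found by linear programming in the original variables.

Step 2 ranges over infinitely many pairs. However, whether $(\pi,\gamma)$ serves a given piece is determined by the signs of $2^{O(n)}$ affine functions of $(\pi,\gamma)$:

- $\pi^Tg$, for $g$ in a basis of $\Lambda$;
- $\pi^Ta-\gamma-i$, for $i\in\{-1,0,1,2\}$, where $a$ is a corner of the box or one of $a_0,\dots,a_m$.

Over all pieces, these functions define an arrangement in $\mathbb R^{n+1}$ with $2^{\mathrm{poly}(n)}$ faces. The algorithm of Lenstra (1983) finds an integer point in each face that has one. It suffices to maximize over these points.

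It remains to control the encoding lengths. We use two standard facts about a nonempty polyhedron in dimension $O(n)$ defined by inequalities of length at most $\varphi$ each (Schrijver 1986, §10.2 and §17.1). It is generated by points and rays of length $\mathrm{poly}(n)\varphi$. If it contains an integer point, it contains one of that length.

Let $\varphi$ bound the length of each hyperplane of $\mathcal H$ and of each inequality in some description of the closure of $V$. That description is never listed, and initially $\varphi=\mathrm{poly}(L)$. Restrict each optimization and integer search to a cube of side $2^{\mathrm{poly}(n)\varphi}$, and break ties in the linear programs lexicographically in $x$. The points $a_i$, the bases, the corners and the new pairs then have length $\mathrm{poly}(n)\varphi$.

Each round thus multiplies $\varphi$ by $\mathrm{poly}(n)$. After $2n$ rounds, $\varphi\le2^{\mathrm{poly}(n)}\mathrm{poly}(L)$, which gives the stated running time.

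# Part II. How close to $\tau$ can one get?

## 7. A nearly linear lower bound on the ratio

**Theorem 4.** *There is an absolute constant $c>0$ such that, for each fixed $\varepsilon\in(0,1]$, the following problem is NEXP-hard under polynomial-time reductions. The input is an integer $t$ in binary and a rational mixed-integer set $P$ with $n$ integer variables. Here $P^{LP}$ is bounded, $y\le0$ defines a facet of $\mathrm{conv}(P)$ for one of the continuous variables $y$, and this facet has $\log\tau\le n^\varepsilon$. One must distinguish two cases.*

- *Yes: $y\le0$ is a $t$-branch split cut.*
- *No: $y\le0$ has infinite $t'$-branch rank for every $t'\le c\,t\,n/\log^2n$.*

The proof passes through hypergraphs on the vertex set $\{0,\dots,N-1\}$, with $N$ a power of two. Such a hypergraph $H$ is given by a Boolean circuit. On input $z\in\{0,1\}^k$, the circuit accepts or rejects and lists $d$ vertices, possibly with repetitions. They form a set $E(z)$, and the edges of $H$ are the sets $E(z)$ for accepted $z$. The size of the circuit includes its inputs and outputs.

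Let $\mathrm{tr}(H)$ be the least size of a transversal, that is, a set of vertices meeting all edges. We need two constructions, which occupy Sections 8–10.

**Proposition 5.** *Let $H$ have at least one edge and be given by a circuit of size $\ell$. There is $s_0=O(\log\ell)$ such that, for each $s\ge s_0$, there is a rational mixed-integer set with bounded relaxation and $n=k+2d+s$ integer variables for which:*

1. *$y\le0$ defines a facet of the mixed-integer hull;*
2. *$\tau\le\mathrm{tr}(H)+k+2s$;*
3. *$y\le0$ has infinite $t$-branch rank for all $t<\mathrm{tr}(H)$.*

*For $s=s_0$ it can be constructed in time $\mathrm{poly}(\ell)$. In time $2^{\mathrm{poly}(\ell)}$ it can be constructed with $y$ as its only continuous variable.*

**Proposition 6.** *For each language $\mathcal L\in\mathrm{NEXP}$ there is a polynomial $p$ with the following property. Given a string $\omega$ and a power of two $q\ge p=p(|\omega|)$, one can construct in time $\mathrm{poly}(|\omega|,q)$ a circuit for a hypergraph $H$ with at least one edge and*
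$$k=O(q\log^2q),\qquad q\le d=O(q\log q),\qquad q^3\le N\le 2^{O(p\log q)}.$$
*If $\omega\in\mathcal L$, then $\mathrm{tr}(H)\le N/q$. Otherwise $\mathrm{tr}(H)>N/16$.*

**Proof of Theorem 4.** Fix one NEXP-complete language. We may assume that $p$ exceeds both $|\omega|$ and a large constant depending on $\varepsilon$. Let $q$ be the least power of two with $q\ge p^{2/\varepsilon}$. Apply Proposition 6, and then Proposition 5 with $s=s_0=O(\log q)$. This gives
$$q\le n=O(q\log^2q),\qquad k+2s\le2n\le N/q.$$
In both cases $\tau\le2N$, so $\log\tau=O(p\log q)$, which is at most $n^\varepsilon$.

Put $t=2N/q$. If $\omega\in\mathcal L$, then $\tau\le t$. Otherwise the rank is infinite for all $t'\le N/16=qt/32$. Finally, $q/32\ge cn/\log^2n$ for an absolute constant $c$. ∎

An algorithm has **ratio** $\varrho$ if it returns a number between $\tau$ and $\varrho\tau$. It need not produce a disjunction.

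**Corollary 7.** *Fix $\varepsilon\in(0,1]$ and $C\ge1$. No polynomial-time algorithm has ratio $O(n^{1-\varepsilon}\log^C(2\tau))$. Unless $\mathrm{EXP}=\mathrm{NEXP}$, this ratio is also unattainable*

1. *in time $2^{\mathrm{poly}(L)}$;*
2. *in time $2^{\mathrm{poly}(n)}\mathrm{poly}(L)$, even for sets with one continuous variable.*

**Proof.** Use Theorem 4 with $\varepsilon/(2C)$. On its instances the ratio is $O(n^{1-\varepsilon/2})$, which separates the two cases for large $n$. This proves statement 1. It also proves the polynomial-time claim, since $\mathrm P\ne\mathrm{NEXP}$.

For statement 2, use the last sentence of Proposition 5. The resulting instance has $n=\mathrm{poly}(|\omega|)$ and $L=2^{\mathrm{poly}(|\omega|)}$, so $\mathcal L$ would be decided in exponential time. ∎

Proposition 5 also shows that the exponential bound of DDGNS survives iteration, up to a polynomial factor. Take $d=1$ and $E(z)=\{z\}$, accept every $z$, and let $k=n-O(\log n)$. For all large $n$, this gives a facet in $\mathbb Z^n\times\mathbb R$ of infinite $t$-branch rank for every $t<2^k=2^n/n^{O(1)}$.

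## 8. How to construct the mixed-integer set

Identify $v\in\mathbb R^{2d}$ with the polynomial $v(T)=\sum_{i<2d}v_iT^i$. For a vertex $a$ of $H$, the evaluation $v\mapsto v(a)$ is an integral linear form. Write $\xi=(z,v)\in\mathbb R^{k+2d}$, and let $o$ be the point with $z=0$ and $v(T)=1/2$. The next lemma is proved in Section 9.

**Lemma 8.** *In time $\mathrm{poly}(\ell)$ one can write down a bounded rational linear system whose projection $R\subseteq[0,1]^k\times\mathbb R^{2d}$ has these properties.*

1. *If $(z,v)\in R$ and $z$ is integral, then $z$ is accepted and $v$ vanishes on $E(z)$.*
2. *There is a nonempty finite set $X\subseteq R\cap\mathbb Z^{k+2d}$ such that covering $X+o$ requires at least $\mathrm{tr}(H)$ split sets.*

To obtain infinite rank, we place $X+o$ in the interior of an integer hull. We use Sylvester's sequence $\sigma_1=2$, $\sigma_{i+1}=\sigma_i(\sigma_i-1)+1$, as in the simplices of Zaks, Perles and Wills (1982). For $u\in\mathbb R^s$ put
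$$\lambda(u)=1-\sum_{i=1}^s\frac{u_i}{\sigma_i},\qquad \delta=\lambda(\mathbf 1)=\frac1{\sigma_{s+1}-1}\le2^{-2^{s-1}}.$$
Note that $\delta\le1/\sigma_i$ for $i\le s$. Define the polytope
$$Q=\{(u,\xi):u\ge0,\ \ \|\xi-\xi'-u_1o\|_\infty\le\lambda(u)\text{ for some }\xi'\in R\}.$$

The integer variables are $x=(u,\xi)$. For any rational polytope $\hat Q$ that projects onto $Q$, set
$$P^{LP}=\{(x,w,y):(x,w)\in\hat Q,\ \ -1\le y\le\lambda(u),\ \ y\le u_i\ (i\le s)\}.$$
When $s=O(\log\ell)$, the numbers $\sigma_i$ have polynomially many bits, and Lemma 8 supplies a $\hat Q$ of polynomial size. Projecting it, in exponential time, gives the choice $\hat Q=Q$, in which $y$ is the only continuous variable.

**Proof of Proposition 5.** For the inequality $y\le0$ we have
$$V=\{(u,\xi)\in Q:u>0,\ \lambda(u)>0\}.$$

*The cover.* Remove from $V$ the $2s$ split sets $0<u_i<1$ and $1<u_i<2$. A remaining point has $u\ge\mathbf 1$. If some $u_i\ge2$, then $\lambda(u)\le\delta-1/\sigma_i\le0$, which is impossible. Hence $u=\mathbf 1$, and $\xi$ is within $\ell_\infty$-distance $\delta$ of $R+o$.

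For $\bar z\in\{0,1\}^k$, let $O_{\bar z}$ be the set of $\xi$ with $z_i\le0$ where $\bar z_i=0$ and $z_i\ge1$ where $\bar z_i=1$. By Lemma 8, the following polyhedra miss $R+o$:

- $O_{\bar z}$, for rejected $\bar z$;
- $O_{\bar z}\cap\{v(a)\le0\}$ and $O_{\bar z}\cap\{v(a)\ge1\}$, for accepted $\bar z$ and $a\in E(\bar z)$.

The distance from any of them to $R+o$ is the positive optimum of a linear program of length $\mathrm{poly}(\ell)$. It is therefore at least $2^{-\mathrm{poly}(\ell)}$, for a fixed polynomial. Choose $s_0=O(\log\ell)$ so that $\delta$ is below this bound.

Now remove the $k$ split sets $0<z_i<1$. Each remaining point lies in $O_{\bar z}$ for an accepted $\bar z$, and it satisfies $0<v(a)<1$ for every $a\in E(\bar z)$. The split sets $0<v(a)<1$, with $a$ in a minimum transversal, complete the cover. This proves statement 2 and the validity of $y\le0$.

*The facet.* Let $P'$ be the convex hull of the points of $\hat Q$ with $x$ integral. It is nonempty, because $\{0\}\times X\subseteq Q$. Since $u\ge0$ and $\lambda(u)\ge0$ on $Q$, and $y\le 0$ is valid, we have $\mathrm{conv}(P)=P'\times[-1,0]$. This proves statement 1.

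*The rank.* For $\xi\in X$, the polytope $Q$ contains the integer points
$$(2e_1,\ \xi+2o),\qquad(\sigma_ie_i,\ \xi)\ \ (2\le i\le s),\qquad(0,\ \xi+\eta)\ \ (\eta\in\{\pm1\}^{k+2d}).$$
They affinely span $\mathbb R^n$. Give the first $s$ of them the weights $1/\sigma_i$, and divide the weight $\delta$ equally among the rest. Their barycenter is $(\mathbf 1,\xi+o)$.

This point is therefore interior to the projection of $P'$, so it has a lift in the relative interior of $P'$. Let $Y$ contain one such lift for each $\xi\in X$. Since $Y$ is finite, there is $\mu\in(0,1)$ with
$$Y\subseteq\mu\zeta+(1-\mu)P'\qquad\text{for every }\zeta\in Y.\tag{5}$$

We finish with an induction in the manner of Cook, Kannan and Schrijver (1990). Let $t<\mathrm{tr}(H)$. We claim that the $r$th $t$-branch closure contains $Y\times\{\mu^r\delta\}$. This holds for $r=0$.

Assume it for $r$, and take any $t$ split sets. Their restrictions to $u=\mathbf 1$ are split sets in $\xi$, so by Lemma 8 they miss some $\zeta\in Y$. The corresponding convex hull contains $(\zeta,\mu^r\delta)$. It also contains $P'\times\{0\}$, since no point of $P$ is ever deleted. By (5), it contains $Y\times\{\mu^{r+1}\delta\}$. This proves the claim and statement 3. ∎

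## 9. How to construct the polytope $R$

DDGNS place a different triangle over each vertex of a cube, so that no split set is useful for two of them. We keep the cube, but place spaces of polynomials over its vertices. Two of these can share a useful split set only when the corresponding edges share a vertex.

**Proof of Lemma 8.** Put $M=N^{d+1}$ and require $z\in[0,1]^k$ and $\|v\|_\infty\le M$. Extend the circuit so that it also outputs the binary digits of $a^i$, for every listed vertex $a$ and every $i<2d$.

Encode the circuit in the standard way, with a variable in $[0,1]$ for each gate. A negation is $g=1-g'$. A conjunction is $g\le g'$, $g\le g''$, $g\ge g'+g''-1$. Require the acceptance bit to equal 1. For each digit $g$ of each power $a^i$, add a variable $w$ with
$$|w|\le Mg,\qquad|w-v_i|\le M(1-g).$$
When $z$ is integral, all gates take their Boolean values and $w=gv_i$. The equations $v(a)=0$ for the $d$ listed vertices can thus be written linearly in the variables $w$. Adding them defines $R$ and proves property 1.

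For accepted $z$, let $f_z(T)=\prod_{a\in E(z)}(T-a)$. Let $X_z$ consist of the points $(z,hf_z)$, where $h$ is a polynomial of degree less than $2d-|E(z)|$ with coefficients in $\{0,\dots,N-1\}$. The coefficients of $hf_z$ are at most $M$ in absolute value, so $X=\bigcup_zX_z$ lies in $R$.

Suppose that $t<\mathrm{tr}(H)\le N$ split sets cover $X+o$. Let $\pi_1,\dots,\pi_t$ be the $v$-parts of their normals, viewed as linear forms on polynomials. Fix an accepted $z$.

- If $\pi_j=0$, the $j$th set misses $X_z+o$, because $z$ is integral.
- If $\pi_j(T^if_z)\ne0$ for some $i<2d-|E(z)|$, then changing the $i$th coefficient of $h$ changes the value of the normal by a nonzero integer. The $j$th set then contains at most a fraction $1/N$ of $X_z+o$.

As $t<N$, some nonzero $\pi_j$ annihilates every multiple of $f_z$ of degree less than $2d$. This $\pi_j$ is a linear combination of the evaluations at the vertices of $E(z)$.

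Evaluations at up to $2d$ distinct points are linearly independent. So a linear form has at most one expression as a combination of at most $d$ evaluations. For each nonzero $\pi_j$ that has such an expression, choose a vertex with nonzero coefficient. These at most $t$ vertices meet every edge, a contradiction. ∎

## 10. How to construct the hypergraph

The reduction follows the approach of Dinur, Guruswami and Khot (2002) and Khot and Saket (2008) to hypergraph vertex cover. We give it in full because we need a circuit description and a small value of $k$.

We use the theorem $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$ (Babai, Fortnow and Lund 1991; Arora et al. 1998; see Arora and Barak 2009, Chapter 11). Repeating its clause–variable game $O(\log q)$ times in parallel (Raz 1998), and padding the answers, gives the following.

**Fact.** *For $\mathcal L\in\mathrm{NEXP}$ there is a polynomial $p$ such that each string $\omega$ and each power of two $q\ge2$ determine a two-prover game with these properties.*

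- *The verifier draws $\rho\in\{0,1\}^m$ uniformly, where $m\le p(|\omega|)\log q$, and sends the question $\kappa_i(\rho)$ to prover $i$.*
- *The answers lie in $\mathbb F_2^r$, where $3\log q\le r=O(\log q)$.*
- *The questions and the verdict are computable in time $\mathrm{poly}(|\omega|,\log q)$.*
- *The value of the game is $1$ if $\omega\in\mathcal L$, and at most $1/(100q^2)$ otherwise.*

**Proof of Proposition 6.** Let $\Phi$ be the family of affine maps $\mathbb F_2^r\to\mathbb F_2^{\log q}$ whose linear part is a Toeplitz matrix. Each map is specified by $r+2\log q-1\le2r$ bits. The values of a uniformly chosen map are uniform and pairwise independent.

The vertices of $H$ are the triples $(i,\rho,\phi)\in\{1,2\}\times\{0,1\}^m\times\Phi$. Those with the same $(i,\rho)$ form a **block**. Thus $N=2^{m+1}|\Phi|$.

Put $h=2qr$. A string $z$ encodes $\rho,\rho_1,\rho_2\in\{0,1\}^m$ and maps $\phi_{ij}\in\Phi$ for $i\le2$, $j\le h$. It is accepted when

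1. $\kappa_i(\rho_i)=\kappa_i(\rho)$ for $i=1,2$, and
2. for every winning pair of answers $(a_1,a_2)$ on $\rho$, there are $i,j$ with $\phi_{ij}(a_i)=0$.

Set $E(z)=\{(i,\rho_i,\phi_{ij}):i\le2,\ j\le h\}$. Then $d=2h$ and $k\le3m+4hr$. There are only $q^{O(1)}$ pairs of answers, so the circuit can be built in the required time.

There is at least one edge. Indeed, on any set of answers some map vanishes on at least a fraction $1/q$. So $h$ greedily chosen maps have zero sets covering $\mathbb F_2^r$, and they give an accepted string with $\rho=\rho_1=\rho_2$.

*The case $\omega\in\mathcal L$.* Let $A_1,A_2$ be strategies that always win. The vertices $(i,\rho,\phi)$ with $\phi(A_i(\kappa_i(\rho)))=0$ meet every edge, and there are $N/q$ of them.

*The case $\omega\notin\mathcal L$.* Suppose a transversal $U$ has $|U|\le N/16$. Call a block **good** if at least half of its vertices lie outside $U$. At most $2^m/4$ blocks are not good.

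In each good block we choose $h$ maps outside $U$, with repetitions allowed. Let $W$ be the set of answers on which none of the maps chosen so far vanishes. The number of zeros in $W$ of a uniform map has mean $|W|/q$ and variance at most that mean.

If $|W|>8q$, Chebyshev's inequality shows that more than half of all maps have at least $|W|/(2q)$ zeros in $W$. One of these maps lies outside $U$, and we choose it. If $|W|\le8q$, we choose any map outside $U$. Since $2^r(1-1/(2q))^h<1$, after $h$ choices $|W|\le8q$. Call this final $W$ the **list** of the block.

On question $\kappa$, prover $i$ looks up a fixed good block $(i,\rho_i)$ with $\kappa_i(\rho_i)=\kappa$ and answers uniformly from its list. If there is no such block, or its list is empty, the answer is arbitrary.

For at least three quarters of all $\rho$, both $(1,\rho)$ and $(2,\rho)$ are good, so both provers find a block. Form $z$ from $\rho$, these two blocks and their chosen maps. Condition 1 holds. The set $E(z)$ misses $U$, so $z$ is rejected and condition 2 must fail. Hence the product of the two lists contains a winning pair.

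The provers therefore win with probability at least
$$\frac34\cdot\frac1{(8q)^2}>\frac1{100q^2},$$
a contradiction. ∎
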